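# A Short Proof of the Multiplier Rule for Nonsmooth Problems with Operator Constraints

Claude

*Autonomous unpublished manuscript*

Die Multiplikatorenregel von Scheffler und Schirotzek (obere konvexe Approximationen, Ordnungskegel mit inneren Punkten) wird durch eine einzige Anwendung des Satzes von Hahn-Banach bewiesen. Unter ihren Zusatzvoraussetzungen ergibt sich ebenso die Subdifferentialform.

Правило множителей Шеффлера и Широтцека (верхние выпуклые аппроксимации, конус с непустой внутренностью) доказывается одним применением теоремы Хана-Банаха. При их дополнительных предположениях так же получается субдифференциальная форма.

The multiplier rule of Scheffler and Schirotzek (upper convex approximations, ordering cone with interior points) is proved by one application of the Hahn-Banach theorem. Under their additional hypotheses, the same argument gives the subdifferential form.

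## 1. Introduction

Upper convex approximations, which go back to NEUSTADT [7] and PŠENIČNYJ [9], replace derivatives by sublinear upper estimates. SCHEFFLER and SCHIROTZEK [13] used them for problems in normed spaces with a constraint $G(x)\in -L$, where $L$ is a closed convex cone with interior points. Their main result is a multiplier rule of F. John type [13: Theorem 3] (cf. GÄHLER [1]), together with its subdifferential form under an interiority or completeness hypothesis [13: Theorem 4]. They prove the rule by separating two convex sets in $\mathbf R\times F$, where $F$ is the range space of $G$, and then passing to a limit. Separation in a product space is also the textbook method (cf. LUENBERGER [5]). The subdifferential form requires in addition a sandwich theorem of LANDSBERG and SCHIROTZEK [4], and its Karush-Kuhn-Tucker corollary requires the sum rule. Another approach to multiplier rules first establishes a refinement of the Hahn-Banach theorem and then applies it, see SIMONS [14] and MONTIEL LÓPEZ and RUIZ GALÁN [6].

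Our proof uses a single sublinear functional $p$ on $F$, the optimal value of a perturbed direction-finding problem. Every linear minorant $u$ of $p$ is a multiplier, and the multiplier of the objective is $\beta=1-\langle u,e\rangle$, where $e$ is a fixed interior point of $L$. The pair $(\beta,u)$ is therefore nonzero by construction. Continuity follows from $p\le\|\cdot\|$, and the remaining assertions are read off from one inequality. No product space, separation theorem, theorem of the alternative or limiting argument for the multipliers is needed. Section 3 recalls the definitions. In Section 4 we prove the rule (Theorem 1) and, by adding variables to $p$, its subdifferential form (Theorem 2). This dispenses with the sandwich theorem and the sum rule, and closes a gap in one case of the original proof. Finally we deduce a corrected version of [13: Theorem 5], which fails as printed (Theorem 3).

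The ingredients have earlier sources. Applying the Hahn-Banach theorem to an auxiliary infimum is the device of PTÁK [10], which also underlies [14]. Scalarization along an interior point of a cone is found in PASCOLETTI and SERAFINI [8] and GERTH and WEIDNER [2], and direction-finding problems in ZOUTENDIJK [15]. The view of multipliers as subgradients of a value function is classical, see ROCKAFELLAR [11]. Lemma 1 is a variant of [13: Lemma 2] and Lemma 2 is well known; both are proved here. Our contribution is the choice of $p$ and the resulting short argument.

## 2. Notation

Let $E$ and $F$ be normed real vector spaces with topological duals $E'$ and $F'$. We write $o$ for the zero vector, $B(x;r)$ for a closed ball, and $\mathrm{cl}^*$ for weak\*-closure. For $K\subset E$ we put $K^*=\{v\in E'\mid \langle v,y\rangle\ge0 \text{ for all } y\in K\}$, and likewise in $F$. The tangent cone $T(M;x_0)$ consists of all $y$ for which there are $\lambda_n\to+0$ and $y_n\to y$ with $x_0+\lambda_ny_n\in M$. For $\varphi:E\to\mathbf R\cup\{+\infty\}$, $\operatorname{dom}\varphi$ is the set where $\varphi$ is finite. If $\varphi$ is sublinear, then $\partial\varphi(o)=\{v\in E'\mid v\le\varphi\}$. We use the convention $0\cdot(+\infty)=+\infty$.

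Throughout, $L\subset F$ is a closed convex cone with $\operatorname{int}L\ne\emptyset$, and $z\le z'$ means $z'-z\in L$. Taking a large multiple of an interior point, we fix $e$ with $B(e;1)\subset L$. Then

$$z\le\|z\|\,e\qquad\text{for all } z\in F. \tag{1}$$

The Hahn-Banach theorem is used in its basic form: *a real-valued sublinear functional on a real vector space has a linear minorant.*

## 3. Upper convex approximations

Let $f:E\to\mathbf R\cup\{+\infty\}$, $G:E\to F$ and $x_0\in\operatorname{dom}f$. Put $\Delta G(\lambda,y)=\lambda^{-1}[G(x_0+\lambda y)-G(x_0)]$, and define $\Delta f$ in the same way. The following notions are those of [13].

**Definition 1:** A sublinear functional $h:E\to\mathbf R\cup\{+\infty\}$ with $h(o)=0$ is an *upper convex approximation* of $f$ at $x_0$ if

$$\limsup_{(y',\lambda)\to(y,+0)}\Delta f(\lambda,y')\le h(y)\qquad\text{for all } y\neq o.$$

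**Definition 2:** An operator $H:E\to F$ is *$L$-sublinear* if it is positively homogeneous and $H(y+y')\le H(y)+H(y')$ for all $y,y'$. Such an operator is an *upper convex approximation* of $G$ at $x_0$ if, whenever $y\ne o$ and $\varepsilon>0$,

$$\Delta G(\lambda,y')-H(y)\in B(o;\varepsilon)-L$$

for all sufficiently small $\lambda>0$ and all $y'$ sufficiently close to $y$.

Homogeneity gives $H(o)=o$. We need the last condition only for $\varepsilon=1$. By (1), it then implies that for $y\ne o$ and $(y',\lambda)$ close to $(y,+0)$,

$$G(x_0+\lambda y')\le G(x_0)+\lambda\,(H(y)+e). \tag{2}$$

## 4. Optimality conditions

Let $M\subset E$, and let $x_0\in\operatorname{dom}f$ be a local solution of

**(P)** Minimize $f(x)$ subject to $x\in M$, $G(x)\le o$.

Let $h$ and $H$ be upper convex approximations of $f$ and $G$ at $x_0$.

**Lemma 1:** *If $y\in T(M;x_0)$, $\mu\ge0$ and $t\in\mathbf R$ satisfy $h(y)\le t$ and $H(y)+\mu G(x_0)\le te$, then $t\ge0$.*

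Proof: Otherwise we may scale so that $t=-1$. Then $h(y)\le-1$, so $y\ne o$. Choose $\lambda_n\to+0$ and $y_n\to y$ with $x_n=x_0+\lambda_ny_n\in M$. For large $n$, Definition 1 gives $f(x_n)<f(x_0)$, and (2) gives

$$G(x_n)\le G(x_0)+\lambda_n(H(y)+e)\le(1-\lambda_n\mu)\,G(x_0)\le o.$$

Since $x_n\to x_0$, this contradicts local optimality ■

The following is [13: Theorem 3].

**Theorem 1:** *For every convex set $K$ with $o\in K\subset T(M;x_0)$ there is a nonzero pair $(\beta,u)\in\mathbf R_+\times L^*$ such that $\langle u,G(x_0)\rangle=0$ and*

$$\beta h(y)+\langle u,H(y)\rangle\ge0\qquad\text{for all } y\in K\cap\operatorname{dom}h. \tag{3}$$

Proof: Let $C=\mathbf R_+K$, a convex cone contained in $T(M;x_0)$. For $z\in F$, let $p(z)$ be the infimum of all real $t$ such that

$$h(y)\le t,\qquad z+H(y)+\mu G(x_0)\le te\qquad\text{for some } y\in C,\ \mu\ge0. \tag{4}$$

The pairs $(z,t)$ satisfying (4) are closed under addition and multiplication by positive numbers. By (1) they include $(z,\|z\|)$, and by Lemma 1 they include no $(o,t)$ with $t<0$. Adding $(-z,\|z\|)$ to such a pair $(z,t)$ shows that $t\ge-\|z\|$. Hence $p$ is real-valued and sublinear, and $p\le\|\cdot\|$.

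Let $u$ be any linear minorant of $p$. It is continuous because $u\le\|\cdot\|$. Put $\beta=1-\langle u,e\rangle$, so that $(\beta,u)\ne(0,o)$.

Given $y\in C$, a real $t\ge h(y)$, $\mu\ge0$ and $l\in L$, condition (4) holds with $z=te-H(y)-\mu G(x_0)-l$. Thus $\langle u,z\rangle\le t$, that is,

$$\beta t+\langle u,\,H(y)+\mu G(x_0)+l\rangle\ge0. \tag{5}$$

Take $y=o$ and let only one of $t,l,\mu$ be nonzero. This gives, in turn, $\beta\ge0$, $u\in L^*$ and $\langle u,G(x_0)\rangle\ge0$. Since $G(x_0)\le o$, the last number is $0$. Finally, (5) with $t=h(y)$, $\mu=0$, $l=o$ is (3) ■

**Remarks:** 1. The proof finds all multipliers with $\beta+\langle u,e\rangle=1$. Indeed, (3) extends to $C\cap\operatorname{dom}h$ by homogeneity, so for such a pair (4) implies

$$\langle u,z\rangle\le t\langle u,e\rangle-\langle u,H(y)\rangle\le t\langle u,e\rangle+\beta h(y)\le t.$$

Thus $u\le p$.

2. The one result used, the existence of a linear minorant of a continuous sublinear functional $s$ on a normed space $Z$, is itself a special case of Theorem 1. Take $E=M=K=\mathbf R$, $x_0=0$, $F=Z\times\mathbf R$, $L=\{(z,r)\mid s(z)\le r\}$, $f(y)=h(y)=y$ and $G(y)=H(y)=(o,-y)$. Then (3) gives $\beta=\langle u,(o,1)\rangle$. This is positive, since $(o,1)\in\operatorname{int}L$ and $(\beta,u)$ is nonzero. The functional $z\mapsto-\langle u,(z,0)\rangle/\beta$ is a linear minorant of $s$.

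We turn to the subdifferential form. Its case (iii) needs the following classical fact (cf. SCHAEFER [12: p. 228]), as does the proof in [13].

**Lemma 2:** *Let $E$ be complete and let $D\subset E$ be a closed convex cone with $D-D=E$. A linear functional $v$ that is nonnegative on $D$ is continuous.*

Proof: Put $A=D\cap B(o;1)$. If there were $a_n\in A$ with $\langle v,a_n\rangle\ge4^n$, then $a=\sum_{n\ge1}2^{-n}a_n$ would satisfy $a-2^{-n}a_n\in D$, and so $\langle v,a\rangle\ge2^n$ for all $n$. Hence $v\le c$ on $A$ for some real $c$.

By Baire's theorem, the symmetric convex set $\operatorname{cl}(A-A)$ contains a ball $B(o;r)$ with $r>0$. Given $x\in B(o;r)$, choose successively $a_n,b_n\in A$ with

$$\Big\|x-\sum_{j=0}^n2^{-j}(a_j-b_j)\Big\|\le2^{-n-1}r.$$

Summing the two series gives $x\in2A-2A$, so $\langle v,x\rangle\le2c$ ■

Write $\varphi_{\beta,u}=\beta h+u\circ H$. The next theorem contains [13: Theorem 4], because $K^*\subset(K\cap\operatorname{dom}h)^*$.

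**Theorem 2:** *Let $K$ be convex with $o\in K\subset T(M;x_0)$, and suppose that one of the following holds:*

*(i) Each $\varphi_{\beta,u}$ with $(\beta,u)\in\mathbf R_+\times L^*$ has a point of continuity in $K\cap\operatorname{int}\operatorname{dom}h$.*

*(ii) $\operatorname{int}K$ meets $\operatorname{int}\operatorname{dom}h$.*

*(iii) $E$ is complete, $K$ is closed, and $D=K\cap\operatorname{dom}h$ is a cone with $D-D=E$.*

*Then there are a nonzero pair $(\beta,u)\in\mathbf R_+\times L^*$ with $\langle u,G(x_0)\rangle=0$ and a functional*

$$v\in K^*\cap\partial\varphi_{\beta,u}(o).$$

*Moreover, $v=v_1+v_2$ with linear, not necessarily continuous, functionals $v_1\le\beta h$ and $v_2\le u\circ H$.*

Proof: Again let $C=\mathbf R_+K$. Under (i) or (ii) the cone $\operatorname{dom}h-C$ is a neighbourhood of $o$, and under (iii) it contains $D-D$. So it equals $E$.

For $x_1,x_2\in E$ and $z\in F$, let $P(x_1,x_2,z)$ be the infimum of all real $t$ such that

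$$h(x_1+k)\le t,\qquad z+H(x_2+k)+\mu G(x_0)\le te\qquad\text{for some } k\in C,\ \mu\ge0. \tag{6}$$

Such $t$ exist: choose $k$ with $x_1+k\in\operatorname{dom}h$ and use (1). The tuples $(x_1,x_2,z,t)$ satisfying (6) can again be added and scaled, and $P(o,o,\cdot)=p$. In particular $P(o,o,o)=0$, so $P$ is real-valued and sublinear. Choose a linear minorant,

$$\langle v_1,x_1\rangle+\langle v_2,x_2\rangle+\langle u,z\rangle\le P(x_1,x_2,z).$$

Then $u\le p$, so $u$ and $\beta=1-\langle u,e\rangle$ have the properties established in the proof of Theorem 1.

For $y_1\in\operatorname{dom}h$, $y_2\in E$ and $k\in K$, condition (6) holds with $x_i=y_i-k$, $t=h(y_1)$, $\mu=0$ and $z=te-H(y_2)$. Therefore

$$\langle v_1,y_1-k\rangle+\langle v_2,y_2-k\rangle\le\beta h(y_1)+\langle u,H(y_2)\rangle. \tag{7}$$

Setting two of $y_1,y_2,k$ equal to $o$ gives $v_1\le\beta h$, $v_2\le u\circ H$ and $v:=v_1+v_2\ge0$ on $K$.

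It remains to see that $v$ is continuous. Under (i) it is bounded above on a ball, and under (ii) it is bounded below on a ball. Under (iii), Lemma 2 applies to the cone $\operatorname{cl}D\subset K$ ■

**Remarks:** 3. In case (iii), the proof in [13] infers continuity from nonnegativity on $D$. But $D$ need not be closed, and a discontinuous linear functional $\ell$ is nonnegative on the generating cone $\{\ell\ge0\}$. Inequality (7) closes this gap, since it gives nonnegativity on all of $K$.

4. The value of $0\cdot(+\infty)$ is left implicit in [13]. If it is read as $0$, only the case $\beta=0$ changes. In that case $v_2\le\varphi_{0,u}$, and $v_2\ge-v_1\ge0$ on $K\cap\operatorname{dom}h$. So $v_2$ satisfies the conclusion of [13: Theorem 4] under (i), under (ii), or under (iii) with $D$ closed.

As in [13], a Karush-Kuhn-Tucker condition follows from two further hypotheses:

(iv) $K$ meets $\operatorname{int}\operatorname{dom}h$, $h$ is continuous on $\operatorname{int}\operatorname{dom}h$, and $u\circ H$ is continuous for every $u\in L^*$.

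(C) Some $y_0\in K\cap\operatorname{dom}h$ satisfies $H(y_0)\in-\operatorname{int}L+\mathbf RG(x_0)$.

**Corollary:** *Let $K$ be convex with $o\in K\subset T(M;x_0)$, and assume (iv) and (C). Then some $u\in L^*$ satisfies $\langle u,G(x_0)\rangle=0$ and*

$$K^*\cap\big(\partial h(o)+\partial(u\circ H)(o)\big)\ne\emptyset.$$

Proof: Theorem 2 applies, since (iv) implies (i). If $\beta=0$, then $u\ne o$, so $u$ is positive on $\operatorname{int}L$. This gives $0\le\langle v,y_0\rangle\le\langle u,H(y_0)\rangle<0$, which is impossible. We may therefore divide by $\beta$. The minorant $v_2$ of the continuous functional $u\circ H$ is continuous, and hence so is $v_1=v-v_2$ ■

Finally, let $M=G_1^{-1}[-L_1]$, where $G_1$ maps $E$ into a normed space $F_1$ and $L_1\subset F_1$ is a closed convex cone, possibly without interior points. For an $L_1$-sublinear operator $H_1:E\to F_1$, put

$$L_2=\operatorname{cl}\big(L_1+\mathbf R_+G_1(x_0)\big),\qquad Q=\bigcup\big\{\partial(w\circ H_1)(o)\mid w\in L_1^*,\ \langle w,G_1(x_0)\rangle=0\big\}.$$

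**Theorem 3:** *Suppose that $w\circ H_1$ is lower semicontinuous for every $w\in L_1^*$, and that $K=H_1^{-1}[-L_2]$ satisfies $K\subset T(M;x_0)$, (iv) and (C). Then some $u\in L^*$ satisfies $\langle u,G(x_0)\rangle=0$ and*

$$o\in\partial h(o)+\partial(u\circ H)(o)+\mathrm{cl}^*Q. \tag{8}$$

Proof: We follow the Farkas-type argument of GLOVER [3]. It uses two standard facts: a closed convex cone in a locally convex space equals its bipolar, and a real-valued lower semicontinuous sublinear functional is the supremum of its continuous linear minorants.

Since $G_1(x_0)\in-L_1$, we have $L_2^*=\{w\in L_1^*\mid\langle w,G_1(x_0)\rangle=0\}$. Hence $y\in K$ if and only if $\langle w,H_1(y)\rangle\le0$ for all $w\in L_2^*$, that is, if and only if $\langle q,y\rangle\le0$ for all $q\in Q$. In particular $K$ is a convex cone. As $Q$ is a convex cone, $K^*=-\mathrm{cl}^*Q$, and the corollary gives (8) ■

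Theorem 3 differs from [13: Theorem 5] in two respects. It states the lower semicontinuity required by the formula of Glover invoked there. It also replaces the set $K=\operatorname{cl}H_1^{-1}[-L_1-\mathbf R_+G_1(x_0)]$ used there (we read $L_1$ for $L$ in formulas (21) and (22) of [13]).

With the original set the assertion is false even for affine data. Take $E=F=\mathbf R$, $L=\mathbf R_+$, $x_0=0$, $f(x)=h(x)=x$, $G=-1$, $H=0$, and

$$L_1=\{(a,b,c)\in\mathbf R^3\mid a,c\ge0,\ b^2\le ac\},\qquad G_1(x)=-(1,x,0),\qquad H_1(y)=-(0,y,0).$$

Then $M$, $T(M;0)$ and the original set $K$ all equal $\{0\}$, and (iv) and (C) hold. If $w\in L_1^*$ annihilates $G_1(0)$, then $w_1=0$, and testing $w$ on $(b^2,b,1)$ for all real $b$ gives $w_2=0$. Thus $Q=\{0\}$, and (8) would read $0\in\{1\}$.
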